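\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand\R{\mathbb{R}}
\newcommand\C{\mathbb{C}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Switches in time-varying actuator placement]{On the number of switches in time-varying actuator placement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In continuous-time actuator placement with a budget on total activation time, the trace of the controllability Gramian is known to be maximized by a binary schedule with finitely many switches. We determine how many switches an exactly optimal schedule can require when the $n\times n$ system matrix has real eigenvalues. The worst case is exactly $n(n+1)/2$ per actuator. If the eigenvalues are negative and their moduli differ by a factor of at most $\kappa$, the worst case is $n\min\{n,\sqrt{\kappa}\}$, up to absolute constant factors. For controllable systems, the same answers hold for minimizing the trace of the inverse Gramian.
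\end{abstract}

\maketitle

\section{Introduction}

\subsection{Switching in time-varying actuator placement}
An actuator schedule specifies when each input of a control system may be used. We ask how often the best schedule has to turn an input on and off. The system is
\[ \dot x(t)=Ax(t)+\sum_{i=1}^m b_i v_i(t)u_i(t),\qquad 0\le t\le T, \]
where $A\in\R^{n\times n}$ and the columns $b_1,\dots,b_m$ of $B\in\R^{n\times m}$ are nonzero. Fix a budget $\alpha\in(0,mT)$. A \emph{feasible schedule} consists of measurable functions $v_i:[0,T]\to\{0,1\}$ with $\sum_i\int_0^T v_i\le\alpha$. Schedules that agree almost everywhere are identified. With the time convention of \cite{Ols}, the controllability Gramian of $v$ is
\[ W_v=\sum_{i=1}^m\int_0^T v_i(t)^2\,e^{At}b_ib_i^Te^{A^Tt}\,dt. \]
The \emph{trace problem} is to maximize $\Tr W_v$ over feasible schedules; its relaxation allows $v_i(t)\in[0,1]$. For controllable $(A,B)$, the \emph{energy problem} is to minimize $\Tr W_v^{-1}$, taken to be $+\infty$ when $W_v$ is singular.

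\subsection{Previous work}
Put $f_i(t)=\|e^{At}b_i\|^2$. Ikeda and Kashima \cite{IK} proved that the relaxation of the trace problem is exact when no $f_i$ is constant. Olshevsky removed this hypothesis and found all the solutions. His result can be put as follows.

\begin{theorem}[\cite{Ols}]\label{thm:ols}
The trace problem and its relaxation have the same, nonempty, set of solutions. There is a threshold $c>0$ such that a feasible schedule is optimal if and only if it uses the whole budget, has $v_i=1$ where $f_i>c$, and has $v_i=0$ where $f_i<c$.
\end{theorem}

Using analyticity, he deduced that some optimal schedule has finitely many switches. That argument gives no bound on their number. Exactness has since been studied with additional constraints \cite{ISK} and for other Gramian metrics \cite{OIK}.

The model for a quantitative statement is Feldbaum's theorem: if $A$ has real eigenvalues, a time-optimal control of a controllable single-input system switches at most $n-1$ times \cite[Chapter III]{PBGM}. With complex eigenvalues there is no such bound; see \cite{DOM} for recent work on that case.

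The classical argument behind Feldbaum's theorem also applies here. For real spectrum, a nonconstant $f_i$ takes any value at most $n(n+1)/2$ times (Proposition~\ref{prop:rolle}). However, counting parameters does not show that this bound is sharp. The function $f_i$ is a sum of squares, so its coefficients cannot be chosen freely. For symmetric $A$, for instance, $f_i$ is convex and two switches suffice. We know of no earlier lower bound that is superlinear in $n$, and of no bound in terms of the ratio of the eigenvalues.

Sharpness of Descartes-type bounds for structured sums is also studied in algebraic complexity; see \cite{KPT} and the $fg+1$ problem discussed there. Our examples use $n$ squares and do not address that problem.

\subsection{Our contribution and the organization of the paper}
We show that, for real spectrum, ``finitely many switches'' can be improved to $n(n+1)/2$ per actuator and no further. We then show that quadratic growth in a stable system with real spectrum requires widely separated decay rates. If the fastest rate is at most $\kappa$ times the slowest, the worst case has order $n\min\{n,\sqrt\kappa\}$. For fixed $\kappa$ it is therefore linear in $n$, although $f_i$ typically contains $n(n+1)/2$ distinct exponentials.

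Section~\ref{sec:statement} states the results and gives an example. Section~\ref{sec:proof} proves them. Three auxiliary facts of a standard kind are proved in the appendix.

\section{Statement of the main result}\label{sec:statement}

\subsection{The switching number}
We say that $v_i$ \emph{switches at most $k$ times} if it agrees almost everywhere with a step function having at most $k$ jumps in $(0,T)$. The \emph{switching number} of an instance $(A,B,T,\alpha)$ is the least $k$ for which some optimal schedule switches every actuator at most $k$ times.

\begin{definition}
Let $S(n)$ be the supremum of the switching number of the trace problem over all $m$ and all instances in which $A\in\R^{n\times n}$ has only real eigenvalues. Let $S^-(n)$ be the supremum when the eigenvalues are also negative. For $\kappa\ge1$, let $S(n,\kappa)$ be the supremum when they are negative and $\max_j|\lambda_j(A)|\le\kappa\min_j|\lambda_j(A)|$.
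\end{definition}

The matrix $A$ need not be diagonalizable.

\subsection{Statement of the main result}

\begin{theorem}\label{thm:main}
Let $n\ge1$ and $N=n(n+1)/2$.
\begin{enumerate}
\item $S(n)=N$, and $S^-(n)$ is the largest odd integer not exceeding $N$.
\item For every $\kappa\ge1$,
\[ 2^{-16}\,n\min\{n,\sqrt\kappa\}\;\le\;S(n,\kappa)\;\le\;700\,n\min\{n,\sqrt\kappa\}. \]
\end{enumerate}
For any prescribed $m\ge1$ and $T>0$, each lower bound is witnessed by an instance with a unique optimal schedule, in which every actuator switches at least the stated number of times.
\end{theorem}

\begin{corollary}\label{cor:energy}
Theorem~\ref{thm:main} also holds for the energy problem, with the suprema taken over controllable pairs $(A,B)$.
\end{corollary}

\begin{remark}\label{rem:orth}
In our examples for the trace problem in part (1), the eigenvalues are distinct and the eigenvectors can be made arbitrarily close to orthogonal. Thus the bound of two switches for symmetric matrices does not extend to matrices with well-conditioned eigenvectors.
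\end{remark}

\begin{remark}
The results concern exact optimality. We make no claim that nearly optimal schedules need as many switches. The constants in part (2) have not been optimized.
\end{remark}

\subsection{An example}
Take $m=1$ and
\[ A=\begin{pmatrix}-1&0\\4&-2\end{pmatrix},\qquad b_1=\begin{pmatrix}1\\0\end{pmatrix},\qquad T=\log4. \]
With $q=e^{-t}$ we have $f_1=q^2(1+16(1-q)^2)$. At $q=1,\,0.94,\,0.5,\,0.25$ its values are $1,\,0.934\ldots,\,1.25,\,0.625$. For the budget corresponding to $c=0.95$, the optimal schedule is therefore on, off, on, off. This attains $S(2)=3$.

Real spectrum cannot be dropped from the hypotheses. The matrix $\left(\begin{smallmatrix}-1&K\\-1/K&-1\end{smallmatrix}\right)$ has eigenvalues $-1\pm i$ and the trajectory $e^{-t}(K\sin t,\cos t)^T$. The number of times its squared norm crosses the level $2$ for $t>0$ tends to infinity with $K$.

\section{Proof of the main result}\label{sec:proof}

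We write $\mu$ for Lebesgue measure and $\|\cdot\|$ for the Hermitian norm. For a nonzero $b\in\R^n$, put $x(z)=e^{Az}b$ for $z\in\C$, and $f(t)=\|x(t)\|^2$ for $t\in\R$. We begin with four facts. The second is quoted from the literature, and the others are proved in the appendix.

\begin{proposition}[Real zeros]\label{prop:rolle}
If $A$ has real eigenvalues and $c\in\R$, then $f-c$ either vanishes identically or has at most $N$ real zeros.
\end{proposition}

\begin{proposition}[Zeros in a strip; {\cite[Part III, Problem 206.2]{PS}}]\label{prop:strip}
Let $y(z)=\sum_jp_j(z)e^{\nu_jz}$, where the $p_j$ are nonzero complex polynomials and the $\nu_j$ are distinct real numbers in an interval of length $\Lambda$. If $\sum_j(1+\deg p_j)\le d$, then $y$ has at most $d-1+\Lambda\rho/\pi$ zeros, counted with multiplicity, in the strip $|\im z|\le\rho$.
\end{proposition}

\begin{proposition}[Truncated exponential]\label{prop:trunc}
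The polynomial $E_{2k}(s)=\sum_{j=0}^{2k}s^j/j!$ is at least $e^{-2k}$ on $\R$.
\end{proposition}

\begin{proposition}[Extrapolation]\label{prop:extra}
Suppose the eigenvalues of $A$ lie in $(-\infty,-1]$. If $t_1,\dots,t_n$ are distinct real numbers and $\re z\ge\max_kt_k$, then
\[ \|x(z)\|\le\sum_{k=1}^n e^{-(\re z-t_k)}\,\|x(t_k)\|\prod_{j\ne k}\frac{|z-t_j|}{|t_k-t_j|}. \]
\end{proposition}

We also use the following classical inequalities \cite{BE}. A trigonometric polynomial $R$ of degree at most $d$ with $|R|\le1$ on $\R$ satisfies Bernstein's inequalities: $|R'|\le d$ on $\R$, and $|R(\varphi)|\le e^{d|\im\varphi|}$ on $\C$. A real polynomial $p$ of degree at most $d$ satisfies Chebyshev's inequality $|p(2)|\le T_d(3)\max_{[0,1]}|p|\le6^d\max_{[0,1]}|p|$.

\subsection{From contact to switches}
All our lower bounds come from trajectories that meet an ellipsoid to high order.

Let $\phi(t)=e^{A_0t}b_0\in\R^n$ have linearly independent entries. Any basis of an $n$-dimensional space of functions closed under differentiation gives such a $\phi$. We say that $\phi$ \emph{has contact of order $M$} if there are a positive definite matrix $G$ and a number $c>0$ such that $h=\phi^TG\phi-c$ is not identically zero and $h(t)=O(t^M)$ as $t\to0$.

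\begin{lemma}\label{lem:contact}
Suppose $\phi$ has contact of order $M\ge1$, and fix $m\geq1$ and $T>0$. There are positive definite matrices $G'$ arbitrarily close to $G$ with the following property. For
\[ A=(G')^{1/2}A_0(G')^{-1/2},\qquad b_1=\dots=b_m=(G')^{1/2}b_0 \]
and a suitable $\alpha\in(0,mT)$, the trace problem has a unique solution $v$. Every $v_i$ switches at least $M$ times, and $W_v$ is positive definite.
\end{lemma}

\begin{proof}
Write $h(t)=\beta t^q+O(t^{q+1})$ with $\beta\ne0$ and $q\ge M$. Choose $a_0=1,a_1,\dots,a_q$ so that
\[ \sum_{j=0}^qa_j\frac{d^j}{ds^j}s^q=\prod_{i=1}^q(s-i), \]
and put $h_\eta=\sum_ja_j\eta^jh^{(j)}$. As $\eta\downarrow0$, we have $\eta^{-q}h_\eta(\eta s)\to\beta\prod_i(s-i)$. Hence $h_\eta$ changes sign at least $q$ times in $(0,T)$ for small $\eta$.

Each derivative $h^{(j)}$ with $j\ge1$ is a quadratic form in $\phi$. Thus $h_\eta=\phi^TG'\phi-c$ with $G'$ symmetric and $G'\to G$. For the system in the statement, $f_i-c=h_\eta$.

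Let every $v_i$ be the indicator of $\{t\in[0,T]:h_\eta(t)>0\}$, and let $\alpha=\sum_i\int v_i$. For any other feasible schedule $v'$,
\[ \Tr W_v-\Tr W_{v'}\ge\sum_i\int_0^T(v_i-v_i')h_\eta\,dt>0. \]
Finally, $W_v$ is positive definite because the entries of $\phi$ are linearly independent analytic functions.
\end{proof}

We first obtain the largest possible order of contact. The coefficients of the quadratic form will be Lagrange interpolation weights. We choose the decay rates so that each diagonal weight is positive and the normalized off-diagonal weights are small.

\begin{lemma}\label{lem:exact}
There are distinct real numbers $\lambda_0,\dots,\lambda_{n-1}$ such that $\phi=(e^{-\lambda_jt})_j$ has contact of order $N$. There are also distinct positive $\lambda_j$ giving contact of order $N$ if $N$ is odd, and $N-1$ if $N$ is even. In each case the ratios $|G_{jk}|/\sqrt{G_{jj}G_{kk}}$, $j\ne k$, can be made arbitrarily small.
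\end{lemma}

\begin{proof}
For $n=1$ take $\lambda_0=G=c=1$. Let $n\ge2$. For small $\delta>0$ and signs $\sigma_j\in\{\pm1\}$ to be chosen, put
\[ \lambda_0=\sigma_0\delta^3,\qquad\lambda_1=1,\qquad\lambda_{j+1}=2\lambda_j+\sigma_j\delta\quad(1\le j\le n-2). \]
Consider the $N$ nodes $\nu_{jk}=\lambda_j+\lambda_k$, $j\le k$. At $\delta=0$ the rates are $0,1,2,4,\dots,2^{n-2}$. By uniqueness of binary expansions, the only nodes that then coincide are the pairs $\nu_{jj},\nu_{0,j+1}$ with $1\le j\le n-2$. For these,
\[ \nu_{0,j+1}-\nu_{jj}=\sigma_j\delta+\sigma_0\delta^3. \]
So for small $\delta>0$ the nodes are distinct and nonzero. Give the node $\nu$ the weight
\[ \omega(\nu)=\prod_{\nu'\ne\nu}\frac{\nu'}{\nu'-\nu}. \]
By Lagrange interpolation, $\sum_\nu\omega(\nu)P(\nu)=P(0)$ whenever $\deg P<N$. Therefore
\[ \sum_\nu\omega(\nu)e^{-\nu t}-1=O(t^N), \]
and the left side is not identically zero. It equals $\phi^TG\phi-1$, where $G_{jj}=\omega(\nu_{jj})$ and $G_{jk}=G_{kj}=\omega(\nu_{jk})/2$ for $j<k$.

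Let $\delta\to0$. Then $G_{00}\to1$. Every other weight has the small numerator $\nu_{00}=2\sigma_0\delta^3$, and the weights of the paired nodes also have one small denominator. All remaining numerators and denominators have nonzero limits independent of the signs. Thus there are nonzero constants $\gamma_j$, independent of the signs, such that
\begin{align*}
G_{jj}&=(\gamma_j+o(1))\,\sigma_0\sigma_j\delta^2&&(1\le j\le n-2),\\
G_{n-1,n-1}&=(\gamma_{n-1}+o(1))\,\sigma_0\delta^3,\\
G_{0k}&=O(\delta^2)&&(k\ge1),\\
G_{jk}&=O(\delta^3)&&(1\le j<k).
\end{align*}
Choose $\sigma_0$ to make $G_{n-1,n-1}$ positive, and then each $\sigma_j$ to make $G_{jj}$ positive. The estimates give $G_{jk}/\sqrt{G_{jj}G_{kk}}=O(\delta^{1/2})$ for all $j\ne k$. Hence $G$ is positive definite for small $\delta$.

If $\sigma_0=1$, all nodes are positive and $\nu_{n-1,n-1}$ is the largest, so its weight has sign $(-1)^{N-1}$. For odd $N$ our choice is therefore $\sigma_0=1$, and all rates are positive.

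For even $N$ we have $n\ge3$. To obtain positive rates, omit the node $\nu_{12}$ and set $G_{12}=G_{21}=0$. The same argument applies to the remaining $N-1$ nodes. It gives contact of order $N-1$ with $\sigma_0=1$.
\end{proof}

\subsection{A lower bound with rates between $1$ and $\kappa$}
Here we use duality. If high contact were impossible, a polynomial of low degree would certify this. We choose some of the rates so that any certificate is bounded on a long interval, and hence varies slowly near its left endpoint. A Jordan block then rules the certificate out.

The rates come from the next lemma. Property (i) is the defining property of Reznick's mediated sets \cite{Rez}, and (ii) is a mesh inequality of the kind studied by Ehlich and Zeller \cite{EZ}.

\begin{lemma}\label{lem:mesh}
For each integer $r\ge1$ there is a set $\Theta\subset[0,1]$ with $0,1\in\Theta$ and $|\Theta|<2^{r+3}$ such that:
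\begin{enumerate}
\item[(i)] each point of $\Theta\setminus\{0,1\}$ is the midpoint of two distinct points of $\Theta$;
\item[(ii)] with $\mathcal M=\{(\theta+\theta')/2:\theta,\theta'\in\Theta\}$, every polynomial $p$ of degree at most $4^r/8$ satisfies $\max_{[0,1]}|p|\le2\max_{\mathcal M}|p|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $X=16^r$, and let $Z$ be the union, over $1\le j\le r$, of the progressions
\[ \{i4^j:0\le i\le2^j\}\quad\text{and}\quad\{i8^j:0\le i\le2^j\}. \]
Then $|Z|<2^{r+2}$. Put $\Theta=(Z/X)\cup(1-Z/X)$.

For (i), it suffices to show that each right endpoint other than $X$ is interior to one of the progressions. The point $8^j$ is interior to the second progression of index $j$. For $j<r$, the point $16^j$ is interior to the first progression of index $j+1$ if $j\le2$, and to the second if $j\ge3$.

For (ii), observe that $Z+Z$ contains all multiples of $4^j$ in $[0,16^j]$. Given $y\in[0,X]$, take the least $j\ge1$ with $y\le16^j$, and let $y'$ be a nearest multiple of $4^j$. Then $|\sqrt y-\sqrt{y'}|\le2$. Indeed, $|y-y'|\le2$ if $j=1$, and otherwise $|y-y'|/\sqrt y\le(4^j/2)/4^{j-1}$.

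Write $y/(2X)=\sin^2\varphi$ and $y'/(2X)=\sin^2\varphi'$ with $\varphi,\varphi'\in[0,\pi/4]$. Then $\sin^2\varphi'\in\mathcal M$ and
\[ |\varphi-\varphi'|\le\sqrt2\,|\sin\varphi-\sin\varphi'|\le2\cdot4^{-r}. \]
By symmetry, every $\varphi\in[0,\pi/2]$ is this close to some $\varphi'$ with $\sin^2\varphi'\in\mathcal M$. The trigonometric polynomial $p(\sin^2\varphi)$ has degree at most $4^r/4$. Bernstein's inequality gives $\max_{[0,1]}|p|\le\max_{\mathcal M}|p|+\frac12\max_{[0,1]}|p|$.
\end{proof}

\begin{lemma}\label{lem:lower}
For all $n\ge1$ and $\kappa\ge1$ there is an $A_0$ with eigenvalues in $[-\kappa,-1]$ and a trajectory $\phi$ with contact of some order $M\ge2^{-16}n\min\{n,\sqrt\kappa\}$.
\end{lemma}

\begin{proof}
Suppose first that $n<256$ or $\kappa<129$, and take $\phi=(t^je^{-t})_{0\le j<n}$. By Proposition~\ref{prop:trunc}, the polynomial $E_{2n-2}(2t)-\varepsilon\sum_{j<n}t^{2j}$ is nonnegative for small $\varepsilon>0$. It is therefore a sum of squares. Hence $e^{-2t}E_{2n-2}(2t)=\phi^TG\phi$ with $G$ positive definite. This gives contact of order $2n-1$, which is enough.

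Now let $n\ge256$ and $\gamma=(\kappa-1)/2\ge64$. Choose $r$ with $2^{r+4}\le n<2^{r+5}$, take $\Theta$ from Lemma~\ref{lem:mesh}, and put
\[ k=n-1-|\Theta|\ge\frac n2,\qquad M=\left\lfloor\min\left\{\frac{4^r}{24},\frac{k\sqrt\gamma}{16}\right\}\right\rfloor. \]
The minimum exceeds $1$, and we have $4^r>n^2/1024$ and $\gamma\ge\kappa/4$. So $M$ is as large as claimed. Let the $n$ entries of $\phi$ be
\[ t^je^{-t}\quad(0\le j\le k),\qquad e^{-(1+\gamma\theta)t}\quad\big(\theta\in(\Theta\setminus\{0\})\cup\{2\}\big), \]
and let $\mathcal V$ be their real span. All the rates lie in $[1,\kappa]$.

Suppose $\phi$ does not have contact of order $M$. Consider the vectors $(h(0),\dots,h^{(M-1)}(0))$, where $h=\phi^TG\phi-c$ with $G$ positive definite and $c>0$. Such an $h$ tends to $-c$ at $+\infty$, so it is not identically zero. The vectors therefore form a convex set that misses the origin, and some nonzero linear functional is nonnegative on it. Write this functional as
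\[ L(h)=\big(P(-d/dt)h\big)(0),\qquad P\ne0,\quad\deg P<M, \]
so that $L(e^{-\nu t})=P(\nu)$. Passing to limits in $G$ and $c$ gives
\begin{equation}\label{eq:dual}
L(y^2)\ge0\quad(y\in\mathcal V),\qquad P(0)\le0.
\end{equation}
We will show that the first condition forces $P(0)>0$.

\emph{Step 1: a bound on the real axis.} Put $p(\theta)=P(2+2\gamma\theta)$. By \eqref{eq:dual} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
p(\theta)\ge0,\qquad p\Big(\frac{\theta+\theta'}2\Big)^2\le p(\theta)p(\theta')\qquad(\theta,\theta'\in\Theta\cup\{2\}).
\end{equation}
For each real $\tau$, the function $e^{-\tau\theta}p(\theta)$ also satisfies \eqref{eq:cs}. Its rightmost maximizer in $\Theta$ cannot be the midpoint of two distinct points of $\Theta$, so it is $0$ or $1$. Applying \eqref{eq:cs} again gives
\begin{equation}\label{eq:max}
e^{-\tau\theta}|p(\theta)|\le\max\{p(0),e^{-\tau}p(1)\}\qquad(\theta\in\mathcal M).
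\end{equation}

We claim that $p(1)\le e^{2M}p(0)$. We may assume $p(1)>p(0)$. Then \eqref{eq:max} with $\tau=0$ and Lemma~\ref{lem:mesh} give $|p|\le2p(1)$ on $[0,1]$. By \eqref{eq:cs} and Chebyshev's inequality,
\[ p(1)^2\le p(0)p(2)\le2\cdot6^{M-1}p(0)p(1), \]
which proves the claim.

Now let $Q(\theta)=(1-\theta)^{2M}p(\theta)$. By \eqref{eq:max} with $\tau=2M$, we have $|Q|\le p(0)$ on $\mathcal M$. Since $\deg Q\le3M\le4^r/8$, it follows that $|Q|\le2p(0)$ on $[0,1]$. In particular $P(2)=p(0)>0$, because $P\ne0$.

\emph{Step 2: a bound on a disc.} Any $\theta\in\C$ can be written as $\sin^2\varphi$, and then $|\im\varphi|\le|\sin\varphi|=\sqrt{|\theta|}$. Bernstein's growth inequality gives $|Q(\theta)|\le2p(0)e^{6M\sqrt{|\theta|}}$. For $|\theta|\le1/4$ we have $|1-\theta|^{-2M}\le e^{4M|\theta|}\le e^{2M\sqrt{|\theta|}}$, so
\[ |p(\theta)|\le2p(0)e^{8M\sqrt{|\theta|}}. \]
Take $|\theta|=16/\gamma\le1/4$ and use $M\le k\sqrt\gamma/16$. We obtain
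\begin{equation}\label{eq:disc}
|P(2+z)|\le2e^{2k}P(2)\qquad(|z|=32).
\end{equation}

\emph{Step 3: the value at zero.} Expand $P(0)=\sum_j(-2)^jP^{(j)}(2)/j!$. By \eqref{eq:disc} and Cauchy's estimates, the terms with $j>2k$ have total absolute value at most
\[ 2e^{2k}P(2)\sum_{j>2k}16^{-j}=\frac2{15}\Big(\frac e{16}\Big)^{2k}P(2)<e^{-2k}P(2). \]
Since $(-2)^jP^{(j)}(2)=L((2t)^je^{-2t})$, the other terms sum to $L(e^{-2t}E_{2k}(2t))$. By Proposition~\ref{prop:trunc}, $E_{2k}(2t)-e^{-2k}$ is a sum of squares of polynomials of degree at most $k$. Hence \eqref{eq:dual} gives
\[ L(e^{-2t}E_{2k}(2t))\ge e^{-2k}P(2). \]
Thus $P(0)>0$, a contradiction.
\end{proof}

\subsection{The matching upper bound}
Throughout this subsection the eigenvalues of $A$ lie in $[-\kappa,-1]$. Define
\[ h(z)=x(z)^Tx(z)-1,\qquad\psi(z)=\log(1+\|x(z)\|^2),\qquad w=\psi-\log|h|. \]
Then $h$ is entire and $w\ge0$. On the real line, $h=f-1$ and $w=\log\frac{1+f}{|1-f|}$. We will count the real zeros of $h$.

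We have $f\to\infty$ at $-\infty$ and $f\to0$ at $+\infty$. Let $t^*$ be the last time at which $f=1/2$, and let
\[ \Omega=\{t\in\R:1/2<f(t)<2\}. \]
This set contains every real zero of $h$. It is a finite union of bounded open intervals to the left of $t^*$.

We first show that $\Omega$ has measure $O(n)$. Next we show that a component of $\Omega$ has few zeros far from its left endpoint. The remaining zeros are then counted in a horizontal strip. Only this last step involves $\kappa$.

\begin{lemma}\label{lem:sublevel}
For $s\ge0$, the set $Y_s=\{t\le t^*:f(t)\le e^s\}$ has measure at most $8n+s$. In particular, $\mu(\Omega)\le9n$.
\end{lemma}

\begin{proof}
The set $Y_s$ is compact. Let $\ell=\mu(Y_s)$; we may assume $\ell>4n$. For $1\le k\le n$, let $t_k$ be the least $t$ with $\mu(Y_s\cap(-\infty,t])=4k$. Then $t_k\in Y_s$, $|t_j-t_k|\ge4|j-k|$, and $D_k:=t^*-t_k\ge\ell-4n$.

For $a\ge0$, the product $\prod_{i=1}^{n-1}(1+a/i)$ is the coefficient of $z^{n-1}$ in $(1-z)^{-a-1}$. Evaluating at $z=1/2$ shows that it is at most $2^{n+a}$. Hence
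\[ \prod_{j\ne k}\frac{|t^*-t_j|}{|t_k-t_j|}\le\prod_{i=1}^{n-1}\Big(1+\frac{D_k}{4i}\Big)^2\le4^ne^{D_k/2}. \]
Proposition~\ref{prop:extra} at $z=t^*$ gives $2^{-1/2}\le n4^ne^{s/2}e^{-(\ell-4n)/2}$. Thus $\ell\le4n+s+\log(2n^216^n)\le8n+s$. Finally, $\Omega\subset Y_{\log2}$.
\end{proof}

\begin{lemma}\label{lem:component}
Let $J=(a,a+R)$ be a component of $\Omega$. Then
\[ \sum_{t\in J:\,h(t)=0}(t-a)\le7nR,\qquad\int_{a+d}^{a+2d}w(t)\,dt\le29nR\quad(0<d\le R/2). \]
\end{lemma}

\begin{proof}
Let $0<\ell\le R$ and $\re z\ge a+\ell$. Apply Proposition~\ref{prop:extra} with $t_k=a+k\ell/n$. Since $f(t_k)\le2$ and $|z-t_j|\le|z-a|$, we get the Tur\'an-type estimate
\begin{equation}\label{eq:turan}
\|x(z)\|\le\sqrt2\,\frac{2^{n-1}}{(n-1)!}\Big(\frac{n|z-a|}\ell\Big)^{n-1}\le\sqrt2\Big(\frac{2e|z-a|}\ell\Big)^{n-1}.
\end{equation}

Put $g(\zeta)=h(a+R-R\zeta)$. Since $f(a+R)\in\{1/2,2\}$, we have $|g(0)|\ge1/2$. For $\zeta=e^{i\varphi}\neq1$, let $s=|\sin(\varphi/2)|$. The point $z=a+R-R\zeta$ satisfies $|z-a|=2Rs$ and $\re(z-a)=2Rs^2$. Taking $\ell=Rs^2$ in \eqref{eq:turan} gives
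\[ |g(e^{i\varphi})|\le3(4e/s)^{2n-2}. \]
Let $m_+$ and $m_-$ be the means, over the unit circle, of the positive and negative parts of $\log|g|$. Let $\zeta_j$ be the zeros of $g$ in the open unit disc, with multiplicity. The mean of $\log(1/s)$ is $\log2$, so Jensen's formula yields
\begin{equation}\label{eq:jensen}
m_-+\sum_j\log\frac1{|\zeta_j|}=m_+-\log|g(0)|\le\log6+(2n-2)\log(8e)\le7n.
\end{equation}
A zero $t\in J$ corresponds to $\zeta=1-(t-a)/R$ and contributes at least $(t-a)/R$ to the sum. This proves the first inequality.

For the second, put $\delta=d/R$ and $I=[1-2\delta,1-\delta]$. For $\xi\in I$, the Poisson--Jensen formula gives
\begin{equation}\label{eq:pj}
-\log|g(\xi)|\le\frac{2m_-}{1-\xi}+\sum_j\mathcal G(\xi,\zeta_j),\qquad\mathcal G(\xi,\zeta)=\log\left|\frac{1-\xi\bar\zeta}{\xi-\zeta}\right|.
\end{equation}
The function $U(\zeta)=\int_I\mathcal G(\xi,\zeta)\,d\xi$ is continuous on the closed disc, vanishes on the circle, and is harmonic in the disc off $I$. For $\zeta\in I$,
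\[ U(\zeta)\le\int_I\log\frac{4\delta}{|\xi-\zeta|}\,d\xi\le\delta(1+\log8)\le4\log\frac1{|\zeta|}. \]
Since $\log(1/|\zeta|)$ is superharmonic, the maximum principle gives $U(\zeta)\le4\log(1/|\zeta|)$ throughout the disc. Also $\int_I2(1-\xi)^{-1}d\xi=2\log2<4$.

Integrating \eqref{eq:pj} and using \eqref{eq:jensen}, we find $-\int_I\log|g|\le28n$. As $\psi\le\log3$ on $J$, the required integral is at most $d\log3+28nR\le29nR$.
\end{proof}

The next proof averages over hyperplanes, a standard device in value distribution theory.

\begin{lemma}\label{lem:upper}
The function $h$ has at most $700\,n\sqrt\kappa$ real zeros.
\end{lemma}

\begin{proof}
Put $H=n/\sqrt\kappa\le n$. Call a real zero \emph{early} if it lies within distance $H$ of the left endpoint of its component of $\Omega$. By Lemmas~\ref{lem:sublevel} and~\ref{lem:component}, at most $7n\mu(\Omega)/H\le63n^2/H$ zeros are not early.

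\emph{Step 1: a set on which $w$ has small integral.} Let $K$ be the union of $(-\infty,t^*+4H]\setminus\Omega$ and the intervals
\[ [a+d,a+2d],\qquad d=\min\{H,R/2\}, \]
one for each component $(a,a+R)$ of $\Omega$. On $\R\setminus\Omega$ we have $w\le4\min\{1,1/f\}$. Moreover,
\[ \int_{-\infty}^{t^*}\min\{1,1/f\}\,dt=\int_0^\infty e^{-s}\mu(Y_s)\,ds\le8n+1. \]
Together with Lemma~\ref{lem:component}, this gives
\begin{equation}\label{eq:w}
\int_Kw\,dt\le4(8n+1+4H)+29n\cdot9n\le313n^2.
\end{equation}

For each left endpoint $a$ of a component, we claim that
\begin{equation}\label{eq:dense}
\mu(K\cap[a,a+4H])\ge H.
\end{equation}
If a component of length at least $2H$ starts in $[a,a+2H]$, its selected interval proves the claim. Otherwise, all components starting there lie in $[a,a+4H]$, and half of each belongs to $K$. The part of $[a,a+2H]$ that they do not cover also belongs to $K$. This proves \eqref{eq:dense}.

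\emph{Step 2: circular means of $\psi$.} Let $\rho=8H$. For real $t$ define
\[ \Gamma(t)=\frac1{2\pi}\int_0^{2\pi}\psi(t+\rho e^{i\varphi})\,d\varphi-\psi(t). \]
Let $\xi=(\xi_0,\dots,\xi_n)$ be uniform on the unit sphere of $\C^{n+1}$, and put $y_\xi(z)=\xi_0+\sum_{j=1}^n\xi_jx_j(z)$. Almost surely $\xi_0\ne0$, and then $y_\xi$ is not identically zero. By unitary invariance, $\psi(z)-2\,\mathbb E\log|y_\xi(z)|$ is a finite constant. Jensen's formula and Fubini's theorem therefore give
\[ \Gamma(t)=2\,\mathbb E\sum_{y_\xi(\zeta)=0}\log^+\frac\rho{|t-\zeta|}\ \ge0, \]
with zeros counted by multiplicity.

Each summand has integral at most $2\rho$ over $t\in\R$, and vanishes if $|\im\zeta|\ge\rho$. Proposition~\ref{prop:strip} applies to $y_\xi$ with $d=n+1$ and $\Lambda=\kappa$. Hence
\begin{equation}\label{eq:gamma}
\int_\R\Gamma\,dt\le4\rho\Big(n+\frac{\kappa\rho}\pi\Big)\le\Big(32+\frac{256}\pi\Big)n^2\le114n^2.
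\end{equation}

\emph{Step 3: counting.} Apply Jensen's formula to $h$ and use $\log|h|\le\psi$. For real $t$ with $h(t)\ne0$,
\[ \sum_{h(\zeta)=0}\log^+\frac\rho{|t-\zeta|}\le\Gamma(t)+w(t). \]
Integrate over $K$. An early zero in a component starting at $a$ is within $4H=\rho/2$ of every point of $[a,a+4H]$. By \eqref{eq:dense}, it contributes at least $H\log2$ to the left side. By \eqref{eq:w} and \eqref{eq:gamma}, there are at most $427n^2/(H\log2)$ early zeros. The total number of real zeros is thus at most
\[ \Big(63+\frac{427}{\log2}\Big)\frac{n^2}H\le700\,n\sqrt\kappa.\qedhere \]
\end{proof}

\subsection{Conclusion of the proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bounds, and the assertion about prescribed $m$ and $T$, follow by applying Lemma~\ref{lem:contact} to Lemmas~\ref{lem:exact} and~\ref{lem:lower}. In the examples from Lemma~\ref{lem:exact}, the eigenvectors of $A$ are the columns of $(G')^{1/2}$. Their Gram matrix is $G'$, which also proves Remark~\ref{rem:orth}.

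For the upper bounds, take an optimal schedule and the threshold $c$ of Theorem~\ref{thm:ols}. If $f_i\equiv c$, replace the active set of actuator $i$ by an initial interval of the same measure. The schedule remains optimal, and this actuator switches at most once.

Every other actuator switches only at sign changes of $f_i-c$. There are at most $N$ of these by Proposition~\ref{prop:rolle}. If the eigenvalues are negative, $f_i-c$ is positive near $-\infty$ and negative near $+\infty$, so its number of sign changes on $\R$ is odd. This proves (1).

For (2), rescale time so that the eigenvalues lie in $[-\kappa,-1]$, and apply Lemma~\ref{lem:upper} with $b=b_i/\sqrt c$. Combined with $N\le n^2$, this gives the stated bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:energy}]
We use the first-order optimality condition; compare \cite{OIK}. Lyapunov's theorem states that a finite nonatomic $\R^d$-valued measure has compact convex range \cite[Theorem 5.5]{Rud}. Apply it to the pair consisting of the Gramian and the total activation time. It follows that the Gramians of feasible schedules form a compact convex set. By controllability this set contains a positive definite matrix. The strictly convex function $\Tr W^{-1}$ therefore has a unique minimizer on it.

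Consequently, a feasible $v$ is optimal for the energy problem if and only if $W=W_v$ is positive definite and
\[ \Tr(W^{-1}W_{v'}W^{-1})\le\Tr(W^{-1}W_vW^{-1})\quad\text{for all feasible }v'. \]
This inequality says that $v$ solves the trace problem for the pair $(W^{-1}AW,W^{-1}B)$, which has the same eigenvalues.

The upper bounds now follow as before, provided the case of a constant function $\|W^{-1}e^{At}b_i\|$ causes no difficulty. In that case $e^{At}b_i$ is bounded on $\R$. As the spectrum is real, it is constant. Moving the active set of this actuator to an initial interval then leaves $W_v$ unchanged.

For the lower bounds, take an instance $(A,B,T,\alpha)$ from Lemma~\ref{lem:contact}, with solution $v$ and Gramian $W$. Put $(\tilde A,\tilde B)=(W^{-1}AW,W^{-1}B)$. The Gramian of $v$ for this controllable pair is $\tilde W=W^{-1}$, and
\[ (\tilde W^{-1}\tilde A\tilde W,\tilde W^{-1}\tilde B)=(A,B). \]
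By the criterion above, $v$ solves the energy problem for $(\tilde A,\tilde B)$. Any other solution has the same Gramian. It therefore solves the trace problem for $(A,B)$, and so equals $v$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BE} P. Borwein and T. Erd\'elyi, \emph{Polynomials and Polynomial Inequalities}, Springer, 1995.

\bibitem{DOM} O. Dalin, A. Ovseevich and M. Margaliot, On the asymptotic switching density in time-optimal control of linear systems, arXiv:2609.07431.

\bibitem{EZ} H. Ehlich and K. Zeller, Schwankung von Polynomen zwischen Gitterpunkten, \emph{Math. Z.} 86 (1964).

\bibitem{Erd} T. Erd\'elyi, Inequalities for exponential sums, arXiv:1602.02315.

\bibitem{HC} Harish-Chandra, Differential operators on a semisimple Lie algebra, \emph{Amer. J. Math.} 79 (1957).

\bibitem{IK} T. Ikeda and K. Kashima, Sparsity-constrained controllability maximization with application to time-varying control node selection, \emph{IEEE Control Systems Letters} 2 (2018), 321--326.

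\bibitem{ISK} T. Ikeda, K. Sakurama and K. Kashima, Multiple sparsity constrained control node scheduling with application to rebalancing of mobility networks, arXiv:2108.12624.

\bibitem{IZ} C. Itzykson and J.-B. Zuber, The planar approximation. II, \emph{J. Math. Phys.} 21 (1980).

\bibitem{KPT} P. Koiran, N. Portier and S. Tavenas, A Wronskian approach to the real $\tau$-conjecture, arXiv:1205.1015.

\bibitem{OIK} T. Ohtsuka, T. Ikeda and K. Kashima, Matrix Pontryagin principle approach to controllability metrics maximization under sparsity constraints, arXiv:2203.12828.

\bibitem{Ols} A. Olshevsky, On a relaxation of time-varying actuator placement, \emph{IEEE Control Systems Letters} 4 (2020); arXiv:1912.09454.

\bibitem{PS} G. P\'olya and G. Szeg\H{o}, \emph{Problems and Theorems in Analysis I}, Springer, 1972.

\bibitem{PBGM} L. S. Pontryagin, V. G. Boltyanskii, R. V. Gamkrelidze and E. F. Mishchenko, \emph{The Mathematical Theory of Optimal Processes}, Interscience, 1962.

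\bibitem{Rez} B. Reznick, Forms derived from the arithmetic-geometric inequality, \emph{Math. Ann.} 283 (1989).

\bibitem{Rud} W. Rudin, \emph{Functional Analysis}, 2nd ed., McGraw-Hill, 1991.

\end{thebibliography}

\section{Appendix}

Propositions~\ref{prop:rolle} and~\ref{prop:trunc} are classical. Proposition~\ref{prop:extra} is a variant, allowing complex $z$, of the comparison principle of Pinkus and Smith. For that principle and for Tur\'an's inequality, see \cite[Section 12]{Erd}.

\begin{proof}[Proof of Proposition~\ref{prop:rolle}]
The function $f-c$ lies in the span of $1$ and the products $x_jx_k$. This space has dimension at most $N+1$ and is closed under differentiation. Its elements are sums of polynomials times real exponentials, so $d/dt$ has only real eigenvalues on it. Hence $f-c$ is annihilated by a product of at most $N+1$ operators $d/dt-\nu$ with $\nu$ real.

A nonzero real function $y$ annihilated by a product of $d$ such operators has at most $d-1$ real zeros. This follows by induction on $d$, applying Rolle's theorem to $e^{-\nu t}y$.
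\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:trunc}]
For $s\ge0$ we have $E_{2k}(s)\ge1$. For $-2k\le s\le0$, the Lagrange remainder shows that $E_{2k}(s)\ge e^s\ge e^{-2k}$. For $s\le-2k$,
\[ E_{2k}(s)=1+\sum_{j=1}^k\frac{s^{2j-1}}{(2j-1)!}\Big(1+\frac s{2j}\Big)\ge1.\qedhere \]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:extra}]
Both sides are continuous in $A$. By perturbing the diagonal of a triangular form, we may assume that the eigenvalues $\lambda_1,\dots,\lambda_n\le-1$ are distinct.

The Harish-Chandra--Itzykson--Zuber formula \cite{HC,IZ} states that
\[ \det\big[e^{\lambda_is_j}\big]_{i,j=1}^n=\frac{\Delta(\lambda)\Delta(s)}{\prod_{j=1}^{n-1}j!}\int_{U(n)}\exp\Big(\sum_{i,j}|U_{ij}|^2\lambda_is_j\Big)\,dU. \]
Here $\Delta(s)=\prod_{i<j}(s_j-s_i)$, and $dU$ is the Haar probability measure on the unitary group. Both sides are entire in $s$, so the formula holds for $s\in\C^n$.

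In particular $\det[e^{\lambda_it_j}]\ne0$. There are thus unique numbers $\ell_k(z)$ with $e^{\lambda_iz}=\sum_k\ell_k(z)e^{\lambda_it_k}$ for all $i$, and then $x(z)=\sum_k\ell_k(z)x(t_k)$. Cramer's rule and the formula above give
\[ \ell_k(z)=\prod_{j\ne k}\frac{z-t_j}{t_k-t_j}\int_{U(n)}\exp\Big((z-t_k)\sum_i|U_{ik}|^2\lambda_i\Big)\,d\pi(U), \]
where $\pi$ is the probability measure with density proportional to $\exp(\sum_{i,j}|U_{ij}|^2\lambda_it_j)$. Since $\sum_i|U_{ik}|^2\lambda_i\le-1$ and $\re z\ge t_k$, the integral has modulus at most $e^{-(\re z-t_k)}$. The triangle inequality completes the proof.
\end{proof}

\end{document}
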